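# A Bicriteria Approximation Scheme for Balanced k-Partitioning of Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to split an $n$-vertex graph with edge capacities into $k$ parts of nearly equal size so that little capacity runs between the parts. The number $k$ belongs to the input. Andreev and Räcke showed that exact balance permits no finite approximation ratio unless P = NP, and that imbalance $1+\varepsilon$ permits a polylogarithmic one. With this imbalance, a ratio of $1+\varepsilon$ was known for trees, and for planar graphs when $k=2$.

We obtain this ratio for every $k$ on graphs that exclude a fixed minor. In time $n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ we find $k$ parts of size at most $(1+\varepsilon)\lceil n/k\rceil$ whose cut is at most $1+\varepsilon$ times that of the best perfectly balanced partitioning. Unless P = NP, neither factor can be replaced by 1, even on planar graphs.

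For the same graphs, the guarantee extends to unequal prescribed sizes. The time is polynomial if these fall into a bounded number of ranges $[2^j,2^{j+1})$, and quasi-polynomial in general. For equal sizes one may instead keep the size bound exact and use at most $(1+\varepsilon)k+1$ parts. Theorem 12 gives the full statement.

## 1 Introduction

To run a computation on $k$ processors, one has to give each of them about the same amount of work and keep the traffic between them low. If tasks are vertices and data exchanges are edges, this is a graph partitioning problem. The graph is often a planar mesh or a mesh on a surface, and $k$ is often large.

In the $(k,\nu)$-balanced partitioning problem the parts may be $\nu$ times as large as in a perfectly balanced solution, and the cut is compared with the best perfectly balanced cut. Andreev and Räcke [AR06] proved that some relaxation $\nu>1$ is needed. For $\nu=1+\varepsilon$ they achieved the ratio $O(\log^{1.5}n/\varepsilon^2)$. The loss in balance can therefore be made negligible, and it is natural to ask when the loss in the cut can be made negligible too.

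We show that this is possible for all $k$ on every class of graphs that excludes a fixed minor. On these classes the result removes both the logarithm and the factor $1/\varepsilon^2$ from the ratio. It also covers a bounded number of different processor speeds. The dependence on $\varepsilon$ and the case of unequal processors are both raised in [AR06].

The algorithm of [AR06] fixes one recursive decomposition of the graph, and then chooses and packs pieces by dynamic programming. Its loss comes from fixing the decomposition before the solution is known. We instead compute a polynomial list of colored separators and let the dynamic program assemble its own decomposition. A separator may have many vertices, but it has only $O(1/\varepsilon)$ colors.

Our main lemma says that *every* partitioning can be decomposed along listed separators after cutting an additional $\varepsilon$-fraction of its cost. The additional cuts only split parts. No vertex moves from one part to another, so all $k$ size constraints survive.

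### 1.1 Related Work

For general graphs and $\nu=2$, Even et al. [ENRS99] gave the ratio $O(\log n)$, and Krauthgamer, Naor and Schwartz [KNS09] improved it to $O(\sqrt{\log n\log k})$. For $\nu=1+\varepsilon$, Feldmann and Foschini [FF15] match the optimum on trees. Through Räcke's decomposition [Räc08] they obtain $O(\log n)$ in general graphs. Feldmann [Fel13] proved strong hardness results on grids and trees for algorithms whose running time is also polynomial in $1/\varepsilon$.

Unequal sizes were treated with constant-factor violation in [KNST14, MM14]. Olver, Räcke and Schmid [ORS26] recently reached violation $1+\varepsilon$, with a logarithmic ratio.

On minor-free graphs, Bansal et al. [BFK+14] obtained a constant ratio for the related min-max objective, with constant-factor violation. The closest earlier result is the bicriteria scheme of Fox, Klein and Mozes [FKM15] for planar graphs and $k=2$. They reroute the optimal cut into a light spanner. This may move $\varepsilon n$ vertices across the cut, which is more than a whole part once $k>1/\varepsilon$. We do not use a spanner.

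Our proof borrows several ideas.

- Paying for a separator with the many solution edges on its two sides comes from Mitchell's guillotine subdivisions [Mit99].
- Our stopping rule for separators resembles the fences of [Mit21, GKM+22].
- Splitting a region along three paths found by Sperner's lemma comes from [PS21, DJM+20].
- Cohen-Addad [CA22] lets a dynamic program choose its decomposition of a minor-free graph, obtaining quasi-polynomial schemes for network design.
- The size vectors and packing steps follow [AR06, FF15, HS88, FL81].

### 1.2 Basic Notations and Definitions

The input $G=(V,E)$ is a simple $K_h$-minor-free graph with $n$ vertices and rational capacities $c(e)\ge0$. The integer $h\ge5$ is fixed, and constants in $O(\cdot)$ may depend on it. We assume $k\le n$ and $0<\varepsilon\le1/2$. By adding bridges of capacity zero we may assume that $G$ is connected. Running times count arithmetic operations.

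For a partitioning $P$ of $V$, $\mathrm{cost}(P)$ is the capacity of the edges between different parts. It is $(k,\nu)$-*balanced* if it has $k$ parts, possibly empty, of size at most $\nu\lceil n/k\rceil$. The least cost of a $(k,1)$-balanced partitioning is $\mathrm{OPT}_k$.

We also view a partitioning as a coloring. A coloring is *connected* if every color class induces a connected subgraph. Splitting the classes into their components does not change the cost.

We write $N(C)$ for the set of neighbors of $C$ outside $C$. Tree decompositions are rooted. We use the Helly property: nodes that pairwise share a bag all lie in one bag.

## 2 Hardness Results for Planar Graphs

Both relaxations are necessary. This follows directly from known reductions.

**Theorem 1** *Consider planar graphs with unit capacities, with $k$ part of the input. Unless P = NP, no polynomial time algorithm finds*

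*(a) a $(k,1)$-balanced partitioning within any finite factor of $\mathrm{OPT}_k$, or*

*(b) for $\varepsilon<1/3$, a $(k,1+\varepsilon)$-balanced partitioning of cost at most $\mathrm{OPT}_k$.*

*Proof.* For (a) use the reduction of [AR06] with paths in place of cliques. Given a unary 3-Partition instance $a_1,\dots,a_{3k}$, take a path on $a_i$ vertices for each $i$. The instance is solvable exactly when $\mathrm{OPT}_k=0$.

For (b) recall that it is NP-complete to decide whether a planar bipartite graph on $3k$ vertices splits into connected triples [DF85]. For $\varepsilon<1/3$ all parts are triples. A triple spans at most two edges, with equality exactly when it is connected. So the algorithm returns cost $|E|-2k$ exactly on the yes-instances. ■

## 3 Algorithm and Analysis

### 3.1 Decomposing a graph on a surface

Let $H$ be a loopless graph, possibly with parallel edges. Let it be embedded in a connected closed surface $\Sigma$ of Euler genus $g$, so that every face is a disc bounded by a cycle. Let $\Gamma$ be its barycentric subdivision. The *nodes* of $\Gamma$ are the vertices, edges and faces of $H$, and incident nodes are adjacent. The graph $\Gamma$ triangulates $\Sigma$.

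The edges of $H$ have lengths $\ell(e)\ge0$, and we identify them with the edges of the dual graph. Let $T$ be a shortest path tree of the dual, rooted at a face $r$. A *vertical path* is the path of $\Gamma$ that follows $T$ from a face to one of its ancestors. It may be a single face.

The edges will also have weights $\omega(e)\ge0$. These describe the unknown solution and are not available to the algorithm. A *light path* consists of the vertices and edges of a path in $H$ whose edges have positive length and total weight less than 1. A *piece* is a single node, a vertical path or a light path.

**Lemma 2** *For fixed $g$ there are a constant $b$ and a polynomial time algorithm that computes from $H,\ell,T$ a list with the following property. For every $\omega$ there are a set $W$ of edges and a tree decomposition of $\Gamma$ such that*

*(a) $\ell(W)\le(5g+6)\sum_e\omega(e)\ell(e)$;*

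*(b) the two ends of every edge outside $W$ share a bag;*

*(c) for every bag $B$, some entry of the list consists of $B$, at most $b$ pieces that cover $B$, and the set of edges of $W$ incident with faces in $B$.*

*Proof.* We first define some objects, then construct the decomposition, and finally bound the length of $W$.

**Hills.** Let $\mathrm{dist}(f)$ be the dual distance from $r$ to $f$. A *hill* of level $y\ge0$ is a component of the dual subgraph induced by the faces with $\mathrm{dist}(f)>y$. The hills form a laminar family of sets of faces, so there are linearly many.

Let $\partial M$ be the set of edges with exactly one side in the hill $M$. A hill avoids $r$ and contains all $T$-descendants of its faces. Hence its complement is connected in the dual, and a vertical path has at most one edge in $\partial M$.

Let $\lambda(M)>0$ be the measure of the set of levels at which $M$ is a hill. For an edge $e$ between faces $f$ and $f'$,
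$$\sum_{M:\,e\in\partial M}\lambda(M)=|\mathrm{dist}(f)-\mathrm{dist}(f')|\le\ell(e),\tag{1}$$
with equality if $e\in T$. In particular the edges of $\partial M$ have positive length.

The graph $\partial M$ has even degrees, and its complement in $\Sigma$ has two components. By Euler's formula it is a union of at most $g+1$ edge-disjoint cycles. We fix such cycles, call them the *contours* of $M$, and view them also as cycles of $\Gamma$.

Let $\mathrm{cl}(M)$ consist of the faces in $M$ with their edges and vertices. Let $\mathrm{bd}(M)$ be the union of the contours of $M$, and put $\mathrm{int}(M)=\mathrm{cl}(M)\setminus\mathrm{bd}(M)$. Then $N(\mathrm{int}(M))=\mathrm{bd}(M)$. The sets $\mathrm{cl}(M)$, $\mathrm{int}(M)$ and $\Gamma-\mathrm{int}(M)$ are connected. We call $M$ *light* if $\omega(\partial M)<1$. In that case $\mathrm{bd}(M)$ is a union of at most $2(g+1)$ pieces.

**The trunk.** Choose a spanning tree of $H$ that has no edge in $T$. Exactly $g$ *extra* edges lie in neither tree. The *trunk* consists of $r$, the extra edges, and the vertical paths from their at most $2g$ faces to $r$. It is connected, and its complement in $\Sigma$ is an open disc (see [Epp03]).

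Cut $\Sigma$ along the trunk and join a new node to all boundary nodes. This gives a triangulated sphere $\Gamma'$; for $g=0$ we take $\Gamma'=\Gamma$. Copies of a trunk node stand for that node. A set that avoids the trunk has a connected complement in $\Gamma$ exactly when it has one in $\Gamma'$.

**The recursion.** A *step* receives a set $C$ of nodes, called its *region*. It selects disjoint, pairwise non-adjacent subsets of $C$ as child regions, and *removes* the other nodes of $C$. Its bag consists of $N(C)$ and the removed nodes. Starting from the set of all nodes, this yields a tree decomposition of $\Gamma$.

Each step has a *frame*, which is a subset of its bag that contains the removed nodes. The frame is a union of a bounded number of pieces, whose light paths lie on contours. The step *buys* the edges on the vertical paths of its frame, and $W$ is the set of all bought edges. There are two kinds of steps.

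**Gate steps.** A *gate* is a light hill that contains a face of the trunk. The set of all faces also counts as a gate, with empty boundary. A gate step handles the region $\mathrm{int}(M)$ of a gate $M$. In particular the first step is a gate step.

Let $M_1,M_2,\dots$ be the maximal gates properly contained in $M$. They are disjoint and each contains a face of an extra edge, so there are at most $2g$ of them. Put
$$\Omega=\mathrm{int}(M)\setminus\bigcup_i\mathrm{cl}(M_i).$$
Let $Y$ consist of the trunk nodes in $\Omega$ and the ends of the extra edges in $\Omega$. It is a union of at most $2g$ vertical paths and $3g+1$ single nodes. The children are the sets $\mathrm{int}(M_i)$ and the components of $\Omega-Y$. The frame is the whole bag, namely $Y\cup\mathrm{bd}(M)\cup\bigcup_i\mathrm{bd}(M_i)$.

The components of $\Omega-Y$ and all their descendants are handled by *ordinary* steps. Their regions satisfy the following invariant.

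> $(*)$ $C$ is connected and avoids the trunk. The nodes of $\Gamma'-C$ are partitioned into $j\le3$ connected sets $O_1,\dots,O_j$, which are adjacent to each other and to $C$. For each $i$, the neighbors of $C$ in $O_i$ lie in the frame of a single ancestor step.

A component of $\Omega-Y$ satisfies $(*)$ with $j=1$. Indeed, the sets $\mathrm{cl}(M_i)$ are connected and meet the trunk, and so does $\Gamma-\mathrm{int}(M)$ unless it is empty. Hence $(\Gamma-\Omega)\cup Y$ is connected. The other components of $\Omega-Y$ are adjacent to it.

**Ordinary steps.** Let $C$ satisfy $(*)$. A *pocket* is a maximal light hill $M$ with $\mathrm{cl}(M)\subseteq C$. Distinct pockets are disjoint.

A contour $Z\not\subseteq C$ meets $C$ in subpaths, which we call *arcs*. An edge $e$ divides an arc containing it into two paths, possibly empty. If one of these has weight less than 1, we call $e$ *exposed* and call that path an *exit* of $e$.

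For every node $\xi\in C$ we define its *leg*.

1. Start with $\xi$, and pick a face $f$ equal or adjacent to $\xi$. If $f$ lies in a pocket $M$, add $\mathrm{cl}(M)$ and replace $f$ by its first ancestor outside $M$.
2. If $f\in C$, follow $T$ from $f$ towards $r$ as long as the next edge and the next face lie in $C$ and that edge is not exposed. Add the vertical path traversed, which we call the *wall*. If the next edge $e$ lies in $C$, add it. If $e$ is exposed, also add one exit.
3. For every edge of the leg that is not on the wall, add those of its ends that lie in $C$.

The leg is a connected subset of $C$ and has a neighbor outside $C$.

No face of a wall lies in a pocket, because pockets are disjoint and closed under descendants. Moreover, the leg meets the interior of no pocket other than the one added in item 1. This is clear for the boundary of that pocket, and for nodes incident with a face outside all pockets. The remaining nodes come from the exit. They lie in $\mathrm{bd}(M')$ for a hill $M'$ that contains the last face of the wall. Every pocket is therefore contained in $M'$ or disjoint from it, and so its interior avoids $\mathrm{bd}(M')$.

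**Claim 3** *There are at most three legs whose union $Y$ is connected and adjacent to every $O_i$.*

*Proof.* Label the nodes of $O_i$ with $i$. Label each $\xi\in C$ with some $i$ such that its leg is adjacent to $O_i$. It suffices to find a clique of $j$ nodes in $\Gamma'$ that meets $C$ and carries all labels. We then take the legs of its nodes in $C$.

For $j=1$ take any node of $C$. For $j=2$ take an edge with two different labels on a path from $O_1$ through $C$ to $O_2$.

For $j=3$ choose a cycle made of one nonempty path in each $O_i$. Let $\Delta$ be the closed disc that it bounds and that contains $C$. By Sperner's lemma, $\Delta$ contains a triangular face with all three labels. Suppose this face has no node in $C$. The three sets $O_i\cap\Delta$ are connected within $\Delta$. Each is adjacent to $C$, and each can be joined to a new node inside the face and to a new node outside $\Delta$. This gives a planar $K_{3,3}$-minor, a contradiction. ■

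The children of the step are the components of $C-Y$ and the interiors of the pockets used by the chosen legs. The frame is $Y$ without these interiors, and its vertical paths are the walls. All children are smaller than $C$.

The interior of a pocket satisfies $(*)$ with $j=1$. Now let $C'$ be a component of $C-Y$. The set $C\setminus C'$ is connected and adjacent to $C'$ and to every $O_i$. The neighbors of $C'$ in it belong to the new frame. If $j=3$, then $C'$ is not adjacent to all the $O_i$, since $\Gamma'$ has no $K_5$-minor. Merge each $O_i$ that is not adjacent to $C'$ into $C\setminus C'$. This establishes $(*)$ for $C'$.

The next two claims bound the number of bought edges on the boundary of a hill.

**Claim 4** *If $W$ contains an edge $e$ of $\partial M$, then $M$ is not light.*

*Proof.* Suppose $e$ is bought in a gate step. Its two faces lie on the trunk and belong to the same gates. So $M$ contains a trunk face but is not a gate, and hence it is not light.

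Suppose $e$ lies on a wall in a region $C$, and let $Z$ be the contour of $M$ through $e$. If $Z\not\subseteq C$, then $\omega(Z)\ge2$, because $e$ is not exposed.

If $Z\subseteq C$, then $Z$ avoids the trunk and so bounds a disc $\Delta$ disjoint from the trunk. Both $M$ and its complement are connected in the dual without crossing $Z$, and they lie on opposite sides of $e$. Since $r\notin M$, the hill $M$ is exactly the set of faces in $\Delta$. The complement of $C$ is connected, contains $r$ and avoids $Z$. Hence $\mathrm{cl}(M)\subseteq C$. If $M$ were light it would lie in a pocket, but it contains a face of the wall. ■

**Claim 5** *For every contour $Z$, at most $\omega(Z)+1$ ordinary steps buy an edge of $Z$.*

*Proof.* Give a region $C$ the potential $\omega(Z)+1$ if $Z\subseteq C$. Otherwise give it the potential $\sum_R\max\{0,\omega(R)-1\}$, where $R$ ranges over the arcs of $Z$ in $C$. In any step the total potential of the children is at most that of $C$.

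Suppose an ordinary step buys $e\in Z$. If $Z\subseteq C$, the children have total potential at most $\omega(Z)$. Otherwise $e$ divides its arc $R$ into paths of weights $\omega_1,\omega_2\ge1$. These contribute at most $(\omega_1-1)+(\omega_2-1)\le\omega(R)-2$ to the children. In both cases the potential drops by at least 1. It starts at $\omega(Z)+1$ and is never negative. ■

The gate steps together buy at most $2g$ edges of $\partial M$, and an ordinary step buys at most three. By Claim 5,
$$|W\cap\partial M|\le2g+3\bigl(\omega(\partial M)+g+1\bigr).$$
By Claim 4 the left side is zero unless $\omega(\partial M)\ge1$. It is therefore at most $(5g+6)\,\omega(\partial M)$. Since $W\subseteq T$, two applications of (1) give
$$\ell(W)=\sum_M\lambda(M)\,|W\cap\partial M|\le(5g+6)\sum_M\lambda(M)\,\omega(\partial M)\le(5g+6)\sum_e\omega(e)\ell(e).$$
This proves (a). If a step removes an edge without buying it, then by construction both ends lie in its bag. This proves (b).

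For (c), note that the hills and contours do not depend on $\omega$. So there are only polynomially many candidates for a frame. The bag of a gate step is its frame. In an ordinary step, $C$ is a component of $\Gamma$ minus the at most three frames in $(*)$. Its bag is thus covered by four frames, and is determined by them and one node of $C$.

Finally, a face lies only in the frame of the step that removes it. Both faces of a bought edge are removed by the step that buys it. So the four frames also determine the edges of $W$ incident with faces in the bag. The list is obtained by trying all choices. ■

### 3.2 Patterns for minor-free graphs

Let $I(G)$ be the incidence graph of $G$. Its node set is $V\cup E$, and each edge is adjacent to its two ends.

**Definition 6** *A tree decomposition of $I(G)$* severs *an edge $e$ if the highest bag containing $e$ misses an end of $e$. A* pattern *is a pair $(B,\pi)$, where $B\subseteq V\cup E$ and $\pi$ is a partition of $B\cap V$ into* blocks. *Under a coloring, the pattern of a bag $B$ has the nonempty color classes of $B\cap V$ as its blocks.*

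We use the structure theorem of Robertson and Seymour [RS03], in the form of [DKMW12, Theorem 4]. For its polynomial time construction see [DHK05, GKR13]. For planar graphs it is not needed, since a single bag without apices or vortices will do.

For a tree decomposition $(V_x)$ of $G$, let $K_x$ be the intersection of $V_x$ with the bag of its parent; at the root $K_x=\emptyset$. The *torso* at $x$ is $G[V_x]$ with a clique added on the intersection with each neighboring bag.

**Theorem 7** *For every $h$ there is an $\alpha$ such that a tree decomposition $(V_x)$ of a $K_h$-minor-free graph, with the following structure at every $x$, can be computed in polynomial time.*

*(i) There is a set $A_x$ of at most $\alpha$* apices *with $K_x\subseteq A_x\subseteq V_x$. The torso minus $A_x$ is the union of a graph $H_x$, embedded in a surface of Euler genus at most $\alpha$, and at most $\alpha$ disjoint* vortices.

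*(ii) A vortex meets $H_x$ exactly in vertices $w_1,\dots,w_q$, which lie in this order on the boundary of a disc. It has a path decomposition $X_1,\dots,X_q$ with $w_i\in X_i$ and $|X_i|\le\alpha$. The interiors of the discs are disjoint from each other and from $H_x$.*

*(iii) For every child $y$ of $x$, the set $S_y=K_y\setminus A_x$ has at most one vertex, or lies in some $X_i$, or is the vertex set of an edge or a facial triangle of $H_x$.*

The following is our main lemma.

**Lemma 8** *In time $n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ one can compute a list $\mathcal L$ of patterns, each with at most $t=O(1/\varepsilon)$ blocks, such that the following holds. For every connected coloring $\chi$ there is a tree decomposition of $I(G)$ whose bags all have their patterns in $\mathcal L$, and whose severed edges have total capacity at most $\varepsilon\cdot\mathrm{cost}(\chi)$.*

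*Proof.* Take the decomposition of Theorem 7. For every edge $uv$ of $G$, attach a new leaf with bag $\{u,v\}$ to a node whose bag contains $u$ and $v$. Property (iii) holds for these leaves too. Let $G_x$ consist of the vertices in the bags of the subtree at $x$ and the edges whose leaves lie in that subtree.

Let $\mu_x$ be the number of tree nodes in the subtree at $x$, and put $L=\lceil\log_2\mu_{\rm root}\rceil=O(\log n)$. A child $y$ of $x$ is *small* if $\mu_y\le\mu_x/2$. At most one child is not small.

Working upwards, we construct a tree decomposition of $I(G_x)$ whose root bag contains $K_x$. For the leaf of an edge $e=uv$ it is the single bag $\{u,v,e\}$. Consider any other node $x$.

**The embedded graph.** Let $A$ consist of $A_x$, the set $K_y$ of the child that is not small (if there is one), and the vertices of all vortices with $q\le3$. We ignore these vortices from now on. Then $|A|=O(1)$.

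In the disc of each remaining vortex, draw the cycle $w_1\dots w_q$, a new inner cycle $z_1\dots z_q$, and the spokes $w_iz_i$. We call $z_i$, $z_iz_{i+1}$ and $w_iz_i$ the *collar nodes* of index $i$. Outside these discs and the facial triangles of (iii), add further vertices and edges until every face is a disc bounded by a cycle. Call the result $H$.

A small child $y$ is a *cell* if $S_y$ is the vertex set of an edge or a facial triangle of $H_x$. Let $E_y$ consist of this edge or of the three sides of this triangle. Let $f_y$ be a face of $H$ incident with all of $E_y$. For $e=uv\in E_y$, let $D_{y,e}$ be a minimum capacity $u$–$v$ edge cut in $G_y-(K_y\setminus\{u,v\})$. Define
$$\ell(e)=\sum_{y:\,e\in E_y}c(D_{y,e}),\qquad a(e)=\min_{y:\,e\in E_y}\lfloor\log_2(\mu_x/\mu_y)\rfloor .$$
Edges in no $E_y$ have length zero, and $a(e)$ is used only for edges of positive length. We have $1\le a(e)\le L$ and
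$$\sum_e2^{-a(e)}\le\sum_y3\cdot\frac{2\mu_y}{\mu_x}\le6.\tag{2}$$

The edges $z_iz_{i+1}$ have length zero and form disjoint stars in the dual. We can therefore choose a shortest path tree $T$ that contains all of them. Then $T$ contains no spoke, and a vertical path has at most two collar nodes per vortex. A light path has none. Nothing so far depends on $\chi$.

**The weights.** A color that occurs in $V_x$ is *old* at $x$ if it occurs in $K_x$, and *new* otherwise. Since the color classes are connected, each color is new at only one tree node. Let $m=\lceil9(5\alpha+6)/\varepsilon\rceil$. If $e$ has positive length and its ends have different colors, put
$$\omega(e)=\begin{cases}a(e)/(mL)&\text{if both colors are old,}\\ 1/m&\text{otherwise.}\end{cases}$$
All other edges have weight zero. The reduced weight in the first case keeps a cut edge from being charged in full at each of its ancestors. Apply Lemma 2 to obtain a set $W$ and a tree decomposition of $\Gamma$.

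**The decomposition.** For a cell $y$ let $D_y=\bigcup_{e\in E_y\cap W}D_{y,e}$. Replace each bag $B$ by a *main bag*, which consists of

- the set $A$ and the vertices of $H_x$ in $B$,
- the vortex bag $X_i$ for each collar node of index $i$ in $B$, and
- the edge set $D_y$ for each cell $y$ with $f_y\in B$.

A vortex vertex lies in an interval of the bags $X_i$. The collar nodes of this interval are connected in $\Gamma$, and if the vertex is some $w_i$ they include the spoke at $w_i$. Hence the main bags containing any given vertex form a subtree. We take any main bag as the root.

If a child $y$ is not a cell, some main bag contains $K_y$. We attach the decomposition of $I(G_y)$ below that bag.

Now let $y$ be a cell. For $J\subseteq S_y$, let $R_J$ be the union of those components of $I(G_y)-(K_y\cup D_y)$ whose set of neighbors in $S_y$ is $J$. Suppose $R_J\ne\emptyset$. Two vertices $u,v\in J$ are joined by a path in $G_y$ that avoids $D_y$ and the rest of $K_y$. So the edge $uv\in E_y$ is not in $W$, and $u$ and $v$ share a bag by Lemma 2(b). Each vertex of $J$ also shares a bag with its neighbor $f_y$. By the Helly property some bag contains $J\cup\{f_y\}$.

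Below the corresponding main bag we attach a copy of the decomposition of $I(G_y)$, in which every bag $B'$ is replaced by
$$\bigl(B'\cap(R_J\cup J\cup A_x)\bigr)\cup D_y.\tag{3}$$

The result is a tree decomposition of $I(G_x)$. A node of $R_J$ occurs in only one copy, and that copy covers all its incidences. A node of $K_y\cup D_y$ that occurs in a copy lies in its root bag and in the main bag above it. The incidences between $D_y$ and $K_y$ are covered by main bags, because $f_y$ is adjacent to all of $S_y$.

It remains to bound the severed capacity and to list the patterns.

**Claim 9** *The severed edges have total capacity at most $\varepsilon\cdot\mathrm{cost}(\chi)$.*

*Proof.* An edge that is severed at $x$ was already severed at a child, or lies in some $D_y$. The sets $D_y$ have total capacity at most $\ell(W)$. By Lemma 2(a) it suffices to show that
$$\sum_x\ \sum_{\text{cells }y\text{ of }x}\ \sum_{e\in E_y}\omega(e)\,c(D_{y,e})\le\frac9m\,\mathrm{cost}(\chi).$$
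Let $e=uv$ have ends of different colors. The edges of $G_y$ that leave the color class of $u$ separate $u$ from $v$. So their capacity is at least $c(D_{y,e})$, and we charge the term to them in proportion to capacity. If one of the two colors is new, we take $u$ to be an end with a new color.

Fix an edge $e'$ cut by $\chi$. It is charged only for pairs $x,y$ on the path from the root to its leaf, and at most three times for each pair. Each of its two colors is new at only one node, so the charges for new colors total at most $6c(e')/m$. The charges for old colors total at most
$$\frac{3c(e')}{mL}\sum\log_2\frac{\mu_x}{\mu_y}\le\frac{3c(e')}m,$$
since the sum along the path telescopes. ■

**Claim 10** *The patterns of all bags have $O(m)$ blocks. They belong to a list that can be computed in time $n^{O(m\log m)}$ without knowing $\chi$.*

*Proof.* A main bag is determined by an entry of the list in Lemma 2(c). The underlying bag $B$ has $O(1)$ collar nodes. So all but $O(1)$ vertices of the main bag lie on the at most $b$ light paths of that entry.

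A light path has fewer than $m$ edges of weight $1/m$, and thus carries at most $m$ new colors. There are at most $\alpha$ old colors. Hence the main bag and these paths together carry at most $t=O(m)$ colors.

Let $Q$ be the set of edges of a light path at which the color changes. Each has weight at least $a(e)/(mL)$, so $a(Q)\le mL$. By (2), the number of edge sets $Q$ with this property is at most
$$\sum_Q2^{mL-a(Q)}\le2^{mL}\prod_e\bigl(1+2^{-a(e)}\bigr)\le2^{mL}\exp(6).$$
These sets are closed under taking subsets, so they can be enumerated efficiently. Each has at most $mL$ edges, and hence gives at most $t^{mL+1}$ labelings of the path by $\{1,\dots,t\}$. We try all these labelings on all paths of each entry, and all labelings of the $O(1)$ other vertices. This gives $n^{O(m\log m)}$ patterns, among them those of the main bags at $x$. An edge leaf has two patterns.

To these we add the patterns listed for the children of $x$. For a cell $y$ we add every version of a pattern given by (3). A version is determined by $W\cap E_y$ and $J$, so there are at most 64. Cells are small children, and a path to the root passes through at most $L$ small children. Each pattern therefore has at most $64^L=n^{O(1)}$ versions in the list at the root. ■

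Claims 9 and 10 together give the lemma. ■

### 3.3 The algorithm

The algorithm first cuts the graph into *groups*, and then packs the groups into parts. Let $\varphi$ map each size $\sigma\in\{1,\dots,n\}$ to a vector in $\{0,\dots,\sigma\}^d$. The *size vector* of a partitioning is the sum of $\varphi(|S|)$ over its groups $S$. It lies in $\{0,\dots,n\}^d$.

**Lemma 11** *Given $\varphi$, one can compute a collection of partitionings in time $n^{O(d+\varepsilon^{-1}\log\varepsilon^{-1})}$ such that the following holds. Every partitioning $P$ has a refinement $P'$, not depending on $\varphi$, for which the collection contains a partitioning with the size vector of $P'$ and cost at most $(1+\varepsilon)\,\mathrm{cost}(P)$.*

*Proof.* A *position* is a pair $(U,\rho)$, where $U$ is a component of $I(G)-B$ for some $(B,\pi)\in\mathcal L$, and $\rho$ is the restriction of $\pi$ to $N(U)\cap V$. There is also the initial position, with $U=V\cup E$ and $\rho$ empty. Each block of $\rho$ stands for a group that has already been started.

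A *move* at $(U,\rho)$ is a pattern $(B,\pi)\in\mathcal L$ such that $N(U)\subseteq B$, $B\cap U\neq\emptyset$, and $\pi$ restricts to $\rho$. It has three effects.

- Consider each block of $\pi$. If it meets $N(U)$, its vertices in $U$ join the corresponding group. Otherwise its vertices in $U$, if any, start a new group.
- The move pays $c(e)$ for every edge $e\in B\cap U$, unless both ends of $e$ lie in one block of $\pi$.
- Every component of $U-B$ becomes a position, with the restriction of $\pi$.

A *play* from a position chooses a move there and, recursively, at every position that arises. A play from the initial position partitions $V$ into groups. Each edge is examined in exactly one move, and an unpaid edge has both ends in one group. So the cost is at most the payment.

Let $F(U,\rho,\vec u,\vec v)$ be the least payment of a play from $(U,\rho)$ that adds $u_i$ vertices to the group of the $i$-th block of $\rho$, and whose newly started groups have size vector $\vec v$. We compute $F$ in order of increasing $|U|$.

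For each move we combine the tables of the resulting positions one at a time. While doing so we keep the number of vertices of $U$ collected by each of the at most $t$ blocks of $\pi$, and the sum of the size vectors. At the end we apply $\varphi$ to the sizes of the groups started by this move and add the results to the sum. The total time is $|\mathcal L|^{O(1)}n^{O(t+d)}$. For each attainable $\vec v$ we output the groups of a cheapest play from the initial position.

Given $P$, split its parts into components to get a connected coloring $\chi$, and take the decomposition of Lemma 8. At each position $(U,\rho)$, play the pattern of the highest bag $B$ that meets $U$. This bag is unique because $U$ is connected.

This is a legal move. At the initial position there is nothing to check. Later, the bag of the previous move contains $N(U)$ and lies above all bags that meet $U$. Each node of $N(U)$ also lies in a bag that meets $U$, and hence it lies in $B$. The partitions agree because both come from $\chi$.

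All groups of this play are monochromatic, so they form a refinement $P'$ of $P$. Each edge is examined at its highest bag, and is therefore paid for only if it is severed or cut by $\chi$. The payment is at most $(1+\varepsilon)\,\mathrm{cost}(P)$. ■

Now let $s_1,\dots,s_k\in\{1,\dots,n\}$ be size bounds with sum at least $n$. Let $P$ be a cheapest partitioning with $|V_i|\le s_i$ for all $i$, and write $\mathrm{OPT}$ for its cost. Let $P'$ be its refinement from Lemma 11.

**Relaxing the sizes.** Let $p$ be the number of distinct values of $\lfloor\log_2s_i\rfloor$. Call a size $\sigma$ *critical* if $\varepsilon s_i<\sigma\le s_i$ for some $i$. The critical sizes form a union of $p$ intervals, each of ratio at most $2/\varepsilon$. The other sizes form at most $p+1$ maximal intervals, which we call *gaps*. A gap lies entirely above or entirely below each $s_i$. In the second case its sizes are at most $\varepsilon s_i$.

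Round critical sizes down to powers of $1+\varepsilon$. The size vector records the number of groups of each rounded size. For each gap it records the total size of the groups whose size lies in that gap. Thus $d=O(p\,\varepsilon^{-1}\log\varepsilon^{-1})$.

A vector *fits* part $i$ if its rounded sizes and gap totals add up to at most $s_i$, and it is zero on the gaps above $s_i$. A vector is *feasible* if it is a sum of $k$ nonnegative integer vectors, the $i$-th of which fits part $i$. We find all feasible vectors in time $n^{O(d)}$ by adding one part at a time. The vector of $P'$ is feasible. So the cheapest partitioning in the collection with a feasible vector costs at most $(1+\varepsilon)\mathrm{OPT}$.

We distribute its critical groups as the $k$ summands prescribe. For each gap we then go through the parts, and give each part groups from that gap until its prescribed total is reached or no groups remain. This places every group and does not increase the cost.

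In part $i$, rounding accounts for an excess of at most $\varepsilon s_i$. In addition there is at most one excess group from each gap below $s_i$. Between any two gaps lies some $s_j$, so the largest sizes in successive gaps shrink by a factor of at least $1/\varepsilon$. Part $i$ therefore has size at most
$$(1+\varepsilon)s_i+\varepsilon s_i(1+\varepsilon+\varepsilon^2+\cdots)\le(1+3\varepsilon)s_i.$$

**Relaxing the number of parts.** Suppose all $s_i$ equal $s$. We use the linear grouping of [FL81]. Call a group *large* if its size exceeds $\varepsilon s$. Sort the fewer than $k/\varepsilon$ large groups of $P'$ by decreasing size, and divide them into batches of $\lceil\varepsilon k\rceil$. The first sizes of the batches form a set of at most $\lceil\varepsilon^{-2}\rceil$ *thresholds*.

Round each large size up to the next threshold. Each rounded batch after the first fits into the places of the batch before it. So the rounded groups fit into $k+\lceil\varepsilon k\rceil$ parts of size $s$.

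The algorithm tries every set of at most $\lceil\varepsilon^{-2}\rceil$ thresholds in $\{1,\dots,s\}$. The size vector counts the large groups of each rounded size. A further coordinate counts the large groups above all thresholds and must be zero. We take the cheapest partitioning whose rounded large groups fit into $k+\lceil\varepsilon k\rceil$ parts. It costs at most $(1+\varepsilon)\mathrm{OPT}$.

We add the remaining groups by first fit. If this opens a new part, then all parts but one contain more than $(1-\varepsilon)s$ vertices. In either case at most $(1+2\varepsilon)k+1$ parts are used.

### 3.4 Running Time

The list of Lemma 8 takes time $n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$. The dynamic program and the packing step take time polynomial in this and in $n^{t+d}$. In the first variant $d=O(p\,\varepsilon^{-1}\log\varepsilon^{-1})$. In the second $d=O(\varepsilon^{-2})$, and $n^{O(\varepsilon^{-2})}$ sets of thresholds are tried. Running the algorithm with $\varepsilon/3$ in place of $\varepsilon$ gives our main result.

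**Theorem 12** *Fix $h$. Let $G$ be a $K_h$-minor-free graph with $n$ vertices and nonnegative rational edge capacities, let $k\le n$, and let $0<\varepsilon\le1/2$. Let $s_1,\dots,s_k\in\{1,\dots,n\}$ have sum at least $n$, and let $\mathrm{OPT}$ be the least cost of a partitioning with $|V_i|\le s_i$ for all $i$. The following can be computed deterministically.*

*(a) A partitioning with $|V_i|\le(1+\varepsilon)s_i$ for all $i$ and cost at most $(1+\varepsilon)\mathrm{OPT}$. The time is $n^{O(p\,\varepsilon^{-1}\log\varepsilon^{-1})}$, where $p\le1+\log_2n$ is the number of distinct values of $\lfloor\log_2s_i\rfloor$.*

*(b) If all $s_i$ equal $s$, a partitioning into at most $(1+\varepsilon)k+1$ parts of size at most $s$ and with cost at most $(1+\varepsilon)\mathrm{OPT}$. The time is $n^{O(\varepsilon^{-2})}$.*

*In particular, a $(k,1+\varepsilon)$-balanced partitioning of cost at most $(1+\varepsilon)\mathrm{OPT}_k$ can be found in time $n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$. The constants in the exponents depend only on $h$.*

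## 4 Conclusions

On graphs with a fixed excluded minor, the balance and the cut can both be brought within $1+\varepsilon$ of the ideal in polynomial time, for any number of parts. Taking $k=n$ in Theorem 12(b) also gives an approximation scheme, with no violation of the size bound, for cutting such a graph into pieces of size at most $s$. This is the separator problem of [ENRS99].

Two questions remain. Our exponent depends on $\varepsilon$ and $h$, and we do not know whether time $f(\varepsilon,h)\,n^{O(1)}$ is possible. Also, when the prescribed sizes span an unbounded number of scales, our running time is only quasi-polynomial. It would be interesting to make it polynomial, even for trees.
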